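\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\bp{\mathbf{p}}
\def\bM{\mathbf{M}}
\def\bJ{\mathbf{J}}
\def\R{\mathbb{R}}
\DeclareMathOperator{\col}{col}

\title{\LARGE \bf Matched disturbance rejection as damping injection:
a short proof for energy-shaping controlled mechanical systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferguson, Donaire, Ortega and Middleton designed an integral controller
that rejects constant matched disturbances in underactuated mechanical
systems whose shaped energy has a strict minimum. The equilibrium is
stable, and asymptotically stable under detectability. These properties
are global if the shaped potential is radially unbounded and, for
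convergence, detectability is global. We give a shorter proof of this
theorem under the same assumptions. The closed loop is shown to be a
passive plant in parallel with an integrator, with damping injected on
the sum of their outputs. The proof requires neither a momentum
transformation nor a port-Hamiltonian model of the closed loop.
\end{abstract}

\section{Introduction}

Interconnection and damping assignment passivity-based control (IDA-PBC)
stabilises a mechanical system by giving it a new energy function with a
minimum at the target \cite{survey}. A constant force in the input
channel moves the system away from that target, and integral action is
the natural remedy. The design in \cite{Donaire} achieves this for
underactuated systems, but needs a constant input matrix, a constant
shaped mass matrix and a condition on the open-loop inertia.

These restrictions were lifted by Ferguson, Donaire, Ortega and Middleton
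\cite{FDOM}. Their main theorem, \cite[Proposition 2]{FDOM}, is proved by
transforming the momentum and then building a port-Hamiltonian (pH) model
of the closed loop. The later works \cite{New,Robust,TAC} extend the
design, and are also based on pH models of the closed loop.

In this paper we prove the theorem from two identities: the balance of
energy and the balance of actuated momentum. The controller integrates a
copy of the second, so the mismatch between the momentum and its copy is
a pure integrator, driven by the same input as the plant. The control law
is damping injection for this parallel connection, and the disturbance
merely moves the origin of the integrator.

The tools are classical. Parallel connections preserve passivity
\cite{SJK}, and stabilisation by damping injection under detectability
goes back to \cite{JQ,BIW}. Comparing a momentum with an integrated copy
of its balance is the idea behind the fault residuals of \cite{DLM}. The
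controller and the Lyapunov function are those of \cite{FDOM}. Our
contribution is the reduction of the theorem to these tools.

\noindent{\bf Notation.} Gradients are columns,
$\|\xi\|_K^2=\xi^\top K\xi$, and $G^+=(G^\top G)^{-1}G^\top$. All maps
are smooth, and their arguments are usually omitted.

\section{Problem Formulation}

As in \cite{FDOM}, the plant after energy shaping is
\begin{equation}\label{plant}
\begin{split}
\dot q&=M^{-1}\bM_d\nabla_{\bp}H,\\
\dot\bp&=-\bM_dM^{-1}\nabla_qH+(\bJ_2-GK_pG^\top)\nabla_{\bp}H\\
&\qquad+G(u-d),\\
y&=G^\top\nabla_{\bp}H,\qquad
H=\tfrac12\bp^\top\bM_d^{-1}\bp+V_d(q).
\end{split}
\end{equation}
Here $\bp\in\R^n$, and $q$ lies in an open set $Q\subseteq\R^n$. The
matrices $M(q)$ and $\bM_d(q)$ are positive definite, $K_p(q)\ge0$,
$\bJ_2(q,\bp)$ is skew-symmetric, and $G(q)\in\R^{n\times m}$ has rank
$m$. The disturbance $d\in\R^m$ is constant and unknown. We write $x$ for
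the plant state, and assume that $H$ has a strict local minimum at
$x^\star=(q^\star,0)$. The aim is to regulate $x$ to $x^\star$.

An output of an autonomous system is \emph{detectable} if every solution
along which it vanishes for all $t\ge0$ converges to the equilibrium under
study. It is \emph{locally detectable} if this holds for the solutions
that remain in some fixed neighbourhood of that equilibrium. The potential
$V_d$ is \emph{radially unbounded} if its sublevel sets are compact
subsets of $Q$, which is the usual notion when $Q=\R^n$. A stable
equilibrium is \emph{globally stable} if each solution remains in a
compact subset of the state space for all $t\ge0$.

\section{Previous Work}

In \cite{FDOM} the momentum is replaced by $p_1=G^+\bp$ and
$p_2=G^\perp\bp$, where $G^\perp$ is a full-rank left annihilator of $G$.
The theorem is then stated for the model
\begin{equation}\label{normal}
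\begin{bmatrix}\dot q\\ \dot p_1\\ \dot p_2\end{bmatrix}
=\begin{bmatrix}
0&S_1&S_2\\
-S_1^\top&S_{31}-K_p&S_{32}\\
-S_2^\top&-S_{32}^\top&S_{34}
\end{bmatrix}\nabla H
+\begin{bmatrix}0\\ u-d\\0\end{bmatrix}
\end{equation}
with output $y=\nabla_{p_1}H$. The blocks depend on the state, $S_{31}$
and $S_{34}$ are skew-symmetric, and $H$ is again $V_d$ plus a positive
definite quadratic form in the momentum. The controller is
\begin{equation}\label{old}
\begin{split}
u&=(K_p-S_{31}-R_{c_2}+A)y+AK_I(p_1-\zeta),\\
\dot\zeta&=-R_{c_2}y-S_1^\top\nabla_qH+S_{32}\nabla_{p_2}H,
\end{split}
\end{equation}
where $A=J_{c_1}-R_{c_1}$. The gains are constant, with $J_{c_1}$
skew-symmetric and $K_I,R_{c_1},R_{c_2}>0$. Note that
$\xi^\top A\xi=-\|\xi\|_{R_{c_1}}^2$, so $A$ is invertible.

The proof in \cite{FDOM} matches the closed loop, row by row, to a pH
system with a $4\times4$ block matrix. It then solves for the equilibrium,
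shifts the Hamiltonian and uses the sign of that matrix.

The simplest earlier proof that we know is
\cite[Propositions 1 and 2]{New}. It starts from a plant whose input
enters as in \eqref{normal}, and takes $p_1-\zeta$ as a coordinate. It
identifies the closed-loop interconnection and damping matrices and checks
the equilibrium by substitution. Finally, it differentiates the
Hamiltonian and its shift separately and completes squares. The equation
for $p_1-\zeta$ and the resulting dissipation inequality are
\cite[(25), (31)]{New}. That paper also treats other plants and
disturbances, which we do not consider. An interpretation of a predecessor
of \eqref{old} as control by interconnection is given in \cite{FDM}.

We reach the same inequality without the normal form, the closed-loop
matrices or the completion of squares.

\section{Integral Action as Damping Injection}

Throughout this section, the plant may be either \eqref{plant}, with
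$p_1=G^+\bp$, or \eqref{normal}. Both have the form
$\dot x=f(x)+g(x)(u-d)$, and one argument covers both. No relation between
the two models is used.

\subsection{Energy and momentum balances}

\begin{lemma}\label{balances}
For some function $a(x)$, the plant satisfies
\begin{subequations}
\begin{align}
\dot H&=-y^\top K_py+y^\top(u-d),\label{energy}\\
\dot p_1&=a(x)+u-d.\label{momentum}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The skew-symmetric terms cancel in $\dot H$, leaving \eqref{energy}. For
\eqref{normal}, equation \eqref{momentum} is the second row. For
\eqref{plant}, differentiate $G^+(q)\bp$, noting that $\dot q$ does not
contain $u-d$ and that $G^+G=I$.
\end{proof}

\subsection{Integral action control law}

Let $S(x)$ be any skew-symmetric $m\times m$ matrix, and set
$\kappa=(K_p-S-R_{c_2})y$. Consider the controller
\begin{subequations}\label{law}
\begin{align}
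u&=\kappa+A\,[\,y+K_I(p_1-\zeta)\,],\label{lawu}\\
\dot\zeta&=a+\kappa.\label{lawz}
\end{align}
\end{subequations}
For the model \eqref{normal},
\[
a=-S_1^\top\nabla_qH+(S_{31}-K_p)y+S_{32}\nabla_{p_2}H,
\]
so \eqref{law} with $S=S_{31}$ is exactly \eqref{old}.

\begin{proposition}\label{parallel}
Let $\zeta^\star=-(AK_I)^{-1}d$ and $z=p_1-\zeta+\zeta^\star$. In the
coordinates $(x,z)$, the plant under \eqref{law} is
\begin{equation}\label{loop}
\dot x=f+g(\kappa+v),\quad \dot z=v,\quad v=A(y+K_Iz),
\end{equation}
and it satisfies
\begin{equation}\label{passive}
\dot H=-\|y\|_{R_{c_2}}^2+y^\top v.
\end{equation}
\end{proposition}

\begin{proof}
Define $v=u-d-\kappa$. Subtracting \eqref{lawz} from \eqref{momentum}
gives $\dot z=v$. Since $d=-AK_I\zeta^\star$, \eqref{lawu} reads
$v=A(y+K_Iz)$. Putting $u-d=\kappa+v$ in \eqref{energy} and using
$y^\top Sy=0$ gives \eqref{passive}.
\end{proof}

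Thus $v$ drives a passive plant with output $y$ and an integrator with
output $K_Iz$, and it is a damping feedback of the sum of the two. The
disturbance does not appear in \eqref{loop}.

\subsection{Stability}

We use two textbook facts \cite[Sections 4.1 and 4.2]{Khalil}. Suppose
that a smooth function $W$ satisfies $\dot W\le0$ along a smooth
autonomous system.
\begin{itemize}
\item \emph{Lyapunov:} an equilibrium at which $W$ has a strict local
minimum is stable.
\item \emph{LaSalle:} a solution confined to a compact subset of the state
space exists for all $t\ge0$. Its limit set is nonempty, compact and
invariant, and $\dot W=0$ on it.
\end{itemize}
The output considered in \cite{FDOM} is
\[
Y=\col\big(y,\;K_I(p_1-\zeta)-A^{-1}d\big)=\col(y,K_Iz).
\]
The next result contains \cite[Proposition 2]{FDOM}.

\begin{proposition}\label{main}
For every constant $d$, the plant in closed loop with \eqref{law} has the
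following properties.
\begin{itemize}
\item[(i)] The point $(x,\zeta)=(x^\star,\zeta^\star)$ is a stable
equilibrium.
\item[(ii)] It is asymptotically stable if and only if $Y$ is locally
detectable.
\item[(iii)] If $V_d$ is radially unbounded, it is globally stable. In
that case it is globally asymptotically stable if and only if $Y$ is
detectable.
\end{itemize}
\end{proposition}

\begin{proof}
In the coordinates $(x,z)$ the point is $w^\star=(x^\star,0)$. Let
$W=H+\frac12\|z\|_{K_I}^2$. By Proposition \ref{parallel},
\begin{equation}\label{decay}
\begin{split}
\dot W&=-\|y\|_{R_{c_2}}^2+(y+K_Iz)^\top v\\
&=-\|y\|_{R_{c_2}}^2-\|y+K_Iz\|_{R_{c_1}}^2 .
\end{split}
\end{equation}
Hence $\dot W\le0$, with equality only where $Y=0$.

(i) $W$ has a strict local minimum at $w^\star$, so a solution cannot
leave $w^\star$ without increasing $W$. Thus $w^\star$ is an equilibrium,
and it is stable by Lyapunov's theorem.

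(ii) Take a closed ball about $w^\star$ inside the neighbourhood given by
local detectability. By (i), a solution starting close enough to $w^\star$
stays in this ball. By LaSalle's principle, $Y=0$ on its limit set
$\Omega$. Solutions in $\Omega$ therefore converge to $w^\star$, and
$w^\star\in\Omega$ because $\Omega$ is nonempty and closed. So the
original solution comes arbitrarily close to the stable equilibrium
$w^\star$, and must converge to it. Conversely, if all solutions near
$w^\star$ converge to it, so do those with $Y\equiv0$.

(iii) Along any solution $V_d\le W\le W|_{t=0}$, so $q$ stays in a compact
subset of $Q$. On that set $V_d$ is bounded below and the kinetic energy
is uniformly positive definite. The bound on $W$ then bounds the momentum
and $z$, which proves global stability. If $Y$ is detectable, the
limit-set argument of (ii) now applies to every solution. The converse is
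as before.
\end{proof}

The detectability condition can be checked on the plant alone, which
recovers \cite[Corollary 1]{FDOM}.

\begin{corollary}\label{detect}
$Y$ is (locally) detectable for the closed loop if and only if $y$ is
(locally) detectable for the plant with $u=d=0$.
\end{corollary}

\begin{proof}
Where $y=z=0$ we have $\kappa=v=0$, and \eqref{loop} reduces to
$\dot x=f$, $\dot z=0$. The solutions with $Y\equiv0$ are therefore
exactly the pairs $(x(t),0)$ with $\dot x=f(x)$ and $y\equiv0$.
\end{proof}

This completes the proof of the theorem. The remarks below are not needed
for it.

\begin{remark}
By \eqref{decay}, $Y=0$ at every equilibrium. For \eqref{plant}, the
closed-loop equilibria are therefore the points $(q,0,\zeta^\star)$ with
$\nabla V_d(q)=0$. In particular, the equilibrium in Proposition
\ref{main} is isolated exactly when $q^\star$ is an isolated critical
point of $V_d$.
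\end{remark}

\begin{remark}
The damping need not be linear. In \eqref{lawu}, replace $A[\,\cdot\,]$ by
$-\psi(\cdot)$, where $(\xi-\eta)^\top(\psi(\xi)-\psi(\eta))>0$ for
$\xi\ne\eta$. Suppose that $\psi(c)=-d$ for some $c$, and set
$\zeta^\star=-K_I^{-1}c$. Then
\[
v=\psi(c)-\psi(c+y+K_Iz).
\]
So $v=0$ when $y+K_Iz=0$, and $(y+K_Iz)^\top v<0$ otherwise. Nothing else
about the feedback was used, so Proposition \ref{main} and Corollary
\ref{detect} still hold, with $Y=\col(y,K_Iz)$. For instance, if $K_p>0$
is constant, take $R_{c_2}=K_p$, $S=0$ and $\psi=\bar u\tanh$
componentwise. The added input then obeys $|u_i|<\bar u$, and the results
apply whenever $\max_i|d_i|<\bar u$.
\end{remark}

\section{Cart Pendulum Example}

We illustrate how \eqref{law} is computed in the original coordinates.
Under the energy-shaping law of \cite{Acosta}, the cart pendulum of
\cite[Section V]{FDOM} has the form \eqref{plant} on
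$Q=(-\frac\pi2,\frac\pi2)\times\R$, with $M=I$, constant $K_p>0$ and
\[
G=\frac1\mu\begin{bmatrix}-b\cos q_1\\1\end{bmatrix},\qquad
\mu=m_c+m_p\sin^2q_1 .
\]
Here $q_1$ is the pendulum angle, $1/b$ is the pendulum length, and $m_c$,
$m_p$ are the two masses. Hence $p_1=G^+\bp$ with
\[
G^+=\frac{\mu}{1+b^2\cos^2q_1}\begin{bmatrix}-b\cos q_1&1\end{bmatrix}.
\]
Choosing $S=J_{c_1}=0$ and $R_{c_1}=K_p$ in \eqref{law} gives
\begin{align*}
u&=-R_{c_2}y-K_pK_I(p_1-\zeta),\\
\dot\zeta&=\dot q_1\frac{\partial G^+}{\partial q_1}\bp
+G^+(\bJ_2\nabla_{\bp}H-\bM_d\nabla_qH)-R_{c_2}y,
\end{align*}
where $\dot q=\bp$. We take from \cite{Acosta,FDOM} that $V_d$ is radially
unbounded on $Q$ and that $y$ is detectable for the unforced plant. Given
these properties, Proposition \ref{main} and Corollary \ref{detect} show
that every solution starting in $Q\times\R^2\times\R$ converges to
$(q^\star,0,d/(K_pK_I))$.

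\section{Conclusions}

The integral controller of \cite{FDOM} is damping injection for a passive
plant in parallel with an integrator. For constant matched disturbances,
this reduces the stability theorem to two balance equations and the
two-line computation \eqref{decay}. It also shows that the closed loop is
asymptotically stable exactly when the output of the unforced plant is
locally detectable.

\appendix

\textit{The two models describe the same loop.}
This fact, due to \cite{FDOM}, is not used in Section IV. We verify it so
that statements can be carried from one model to the other.

Write \eqref{plant} as
\[
\dot x=(\mathcal J-gK_pg^\top)\nabla H+g(u-d),\qquad y=g^\top\nabla H,
\]
where $g=\col(0,G)$ and $\mathcal J$ is skew-symmetric with zero upper
left block. Let $\Phi$ be the Jacobian of the diffeomorphism
$(q,\bp)\mapsto(q,G^+\bp,G^\perp\bp)$. By the chain rule, the equations
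keep their form, with $\mathcal J$ replaced by $\Phi\mathcal J\Phi^\top$
and $g$ by $\Phi g=\col(0,I,0)$. The matrix $\Phi\mathcal J\Phi^\top$ is
skew-symmetric, and its upper left block is zero because $q$ is unchanged.
Naming its other blocks $S_1,S_2,S_{31},S_{32},S_{34}$ gives
\eqref{normal}. The functions $H$, $y$, $p_1$ and $a=\dot p_1-(u-d)$ do
not depend on the coordinates, so neither does the controller \eqref{law}.

\end{document}
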